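# Eigenvalues for the Product of Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the large $N$ eigenvalue distribution of the product of a fixed number $n\ge3$ of independent complex Wishart matrices of full rank, with arbitrary aspect ratios $\lambda_i\ge1$. The eigenvalues fill a two-dimensional region. We obtain its boundary and the density in closed parametric form, and neither depends on the order of the factors. When the Wishart matrices are built from square Ginibre matrices, the holomorphic moments are Fuss-Catalan numbers, yet the eigenvalues surround the origin and the limiting spectral radius grows as $2^{n/2}$.

## 1 Introduction

Products of random matrices appear whenever a signal passes through several random linear stages, as in disordered wires, wireless channels and deep networks. Their complex spectra are best understood when each factor is invariant under left and right unitary multiplication. The limiting density is then radial and can be read off from the singular values [1, 2].

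In their study of mixed moments, Halmagyi and Lal [3] describe a product of Ginibre matrices as a single Gaussian matrix whose variance is drawn from the *multi-Wishart ensemble*
$$W_{(n)}=W_1W_2\cdots W_n .$$
They find that the moments of $W_{(n)}$ are Fuss-Catalan numbers, which are also the moments of a measure on the positive axis. For $n\le2$ this measure is the limiting eigenvalue distribution, since $W_1W_2$ is similar to a positive matrix. For $n\ge3$ that argument fails, and we ask where the eigenvalues of this variance matrix actually lie.

We have not found this question in the literature. Two lines of work come closest to it:

1. *General equations.* The Brown measure of a polynomial in free variables is characterized by a matrix fixed point equation [4]. Collins, Kitagawa, Miyagawa, Yuan and Zhong [5] recently proved convergence of the eigenvalue distribution and of the spectrum for every polynomial in Ginibre matrices and their adjoints, and gave an algorithm for the limit. For square factors this shows that our limit exists, but does not give a formula for it. In the physics literature, equations for non-Hermitian products were derived by Burda, Janik and Nowak [6], and by Bousseyroux and Potters [7], whose examples include a Wishart factor.

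2. *Solvable products without radial symmetry.* These include the free multiplicative Brownian motions [8, 9] and random walks whose identically distributed steps are bi-invariant perturbations of the identity [10]. From Driver, Hall and Kemp [8] we borrow the idea of letting the spectral parameter and its regulator flow together, and of using constants of motion to reach the point where the regulator vanishes.

We will find that multiplication by a Wishart matrix generates a discrete flow of this kind. One complex and one real quantity are conserved, and the remaining variable undergoes a Möbius transformation. The transformations for different aspect ratios commute, so we can solve the model for every fixed $n\ge3$ and all $\lambda_i\ge1$. For instance, with three square factors the limiting spectrum meets the real axis in $[-\varphi^{-9}/8,\ \varphi^9/8]$, where $\varphi$ is the golden ratio.

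The paper is organized as follows. In section 2 we review the moments of the ensemble and the Brown measure. In section 3 we compute the effect of one Wishart factor. In section 4 we iterate this to obtain the density and its support, and work out examples. Our main result is the theorem containing (4.13). Three arguments of a more standard nature are given in the appendices.

## 2 The multi-Wishart ensemble

### 2.1 Moments

Let $A_1,\dots,A_n$ be independent matrices of sizes $N\times M_i$, with i.i.d. centred complex Gaussian entries of variance $1/N$. We keep $n$ fixed and take
$$W_i=A_iA_i^\dagger,\qquad M_i\ge N,\qquad M_i/N\to\lambda_i\in[1,\infty).\tag{2.1}$$
The ensemble of [3] is the *square case* $M_i=N$. We write
$$P(\kappa)=\prod_{i=1}^n(\lambda_i+\kappa),\qquad f(u)=\frac{(1+u)P(u)}{u},\qquad \lambda_*=\min_i\lambda_i .$$

By Wick's theorem $\langle W_i^{\otimes k}\rangle$ is a linear combination of permutations of the tensor factors, so it commutes with every $A^{\otimes k}$. In the square case, averaging over one factor at a time gives
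$$\langle W_{(n)}^{\otimes k}\rangle=\langle (XX^\dagger)^{\otimes k}\rangle,\qquad X=A_1\cdots A_n .$$
The equality of moments noted at large $N$ in [3] is therefore exact, and no averaged holomorphic moment distinguishes $W_{(n)}$ from the positive matrix $XX^\dagger$. The limiting law of the latter is the Fuss-Catalan distribution on $[0,(n+1)^{n+1}/n^n]$ [11].

### 2.2 Eigenvalues

We work in a von Neumann algebra with a faithful normal tracial state $\operatorname{tr}$. A *free Poisson element* of rate $\lambda>0$ is a self-adjoint element all of whose free cumulants equal $\lambda$ [12]. Almost surely the normalized trace and the norm of every polynomial in the $W_i$ converge to those of the same polynomial in freely independent free Poisson elements $w_i$ of rates $\lambda_i$. This *strong convergence* follows from the Marchenko-Pastur and Bai-Yin theorems [13] together with [14].

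For a bounded element $a$ and $\eta>0$, put
$$\Phi(z,\eta)=\operatorname{tr}\log\big((z-a)^*(z-a)+\eta^2\big).$$
As $\eta\downarrow0$ this converges in $L^1_{\rm loc}$ to a subharmonic function $U$. The *Brown measure* $\frac1\pi\partial_z\partial_{\bar z}U$ is a probability measure supported in the spectrum of $a$ [15, Chapter 11].

We denote the Brown measure of $w_1\cdots w_n$ by $\mu$. In appendix B we show that under (2.1) it is the almost sure limit of the eigenvalue distribution of $W_{(n)}$. Our task is to compute it.

## 3 Product with one Wishart matrix

For $a\ne0$, $z\in\mathbb C$ and $\eta>0$, let $R=((z-a)^*(z-a)+\eta^2)^{-1}$ and define
$$r=\operatorname{tr}R,\qquad t=\operatorname{tr}(a^*aR),\qquad u=\operatorname{tr}\big(R(z-a)^*a\big),\qquad \beta=\eta^2rt .$$
We call $(u,\beta,t)$ the *data* of $a$ at $(z,\eta)$. To any $u\in\mathbb C$ and $\beta\ge0$ we attach real numbers $s$ and $\kappa_-\le0\le\kappa_+$ by
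$$s=1+2\operatorname{Re}u,\qquad \kappa_++\kappa_-=s,\qquad \kappa_+\kappa_-=-\beta .\tag{3.1}$$
The definitions and $\operatorname{tr}(RR^{-1})=1$ give
$$\bar z\operatorname{tr}(aR)=t+u,\qquad (|z|^2+\eta^2)r=t+s,\qquad |z|^2rt=(t+\kappa_+)(t+\kappa_-),\tag{3.2}$$
$$z\partial_z\Phi=z\operatorname{tr}\big(R(z-a)^*\big)=1+u-\eta^2r .\tag{3.3}$$

Let $w$ be free Poisson of any rate $\lambda>0$, free from $\{a,a^*\}$, and assume
$$z\ne0,\qquad u\ne-\lambda,\qquad t<\lambda .\tag{3.4}$$
We will construct a point $(z',\eta')$ at which $wa$ has the same $u$ and $\beta$. Write
$$Z=\begin{pmatrix}i\eta'&z'\\ \bar z'&i\eta'\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&a^*\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
and let $\operatorname{tr}_2$ be the entrywise trace. We use the Schwinger-Dyson equation in the following form, proved in appendix A. If $\Sigma$ is a complex $2\times2$ matrix with $\operatorname{Im}\Sigma<0$ and $K=Z-B\Sigma B^*$, then
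$$\operatorname{tr}_2(B^*K^{-1}B)=J-\lambda\Sigma^{-1}\quad\Longrightarrow\quad \operatorname{tr}_2(Z-BJwB^*)^{-1}=\operatorname{tr}_2K^{-1}.\tag{3.5}$$

### 3.1 Solving the Schwinger-Dyson equation

Put
$$\alpha=\lambda+u,\qquad\gamma=\lambda+s,\qquad d=\gamma t-\beta,\qquad e=\gamma\lambda-\beta=(\lambda+\kappa_+)(\lambda+\kappa_-).$$
By (3.2) and (3.4), $d=|z|^2rt+t(\lambda-t)>0$. Hence $\gamma>0$ and $e>d$. Define $\xi,\zeta>0$ by $\xi\zeta=|\alpha|^2\beta/e$ and $\xi r=\zeta t$, and set
$$\Sigma=\begin{pmatrix}-i\xi&\alpha\\ \bar\alpha&-i\zeta\end{pmatrix},\qquad \Delta=|\alpha|^2+\xi\zeta=\frac{|\alpha|^2\gamma\lambda}{e},\qquad c=\frac{|\alpha|^2\gamma t}{d},$$
$$z'=\frac{cz}{\bar\alpha},\qquad \eta'=\frac{c-\Delta}{\zeta}.$$
Substitution gives
$$\eta'\zeta=\frac{|\alpha|^2\beta\gamma(\lambda-t)}{de}>0,\qquad(\eta'+\xi)\zeta=c-|\alpha|^2=\frac{|\alpha|^2\beta}{d},\tag{3.6}$$
and then
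$$\frac{(\eta'+\xi)t}{c}=\frac{\lambda\xi}{\Delta},\qquad \frac{|z'|^2r}{c}=\frac{\gamma(t+\kappa_+)(t+\kappa_-)}{d},\qquad \frac{\eta'(\eta'+\xi)r}{c}=\frac{\beta(\lambda-t)}{d}.\tag{3.7}$$
The last two quantities add up to $t+s$, so $|z'|^2+\eta'(\eta'+\xi)=c(|z|^2+\eta^2)$. Comparing coefficients of $1,a,a^*,a^*a$, we obtain
$$(z'-\alpha a)^*(z'-\alpha a)+(\eta'+\xi)(\eta'+\zeta a^*a)=cR^{-1}.$$
Up to the factor $i/(\eta'+\xi)$, the left side is the Schur complement of the first entry in
$$K=\begin{pmatrix}i(\eta'+\xi)&z'-\alpha a\\ (z'-\alpha a)^*&i(\eta'+\zeta a^*a)\end{pmatrix}.$$
Therefore
$$\begin{gathered}(K^{-1})_{22}=-\frac{i(\eta'+\xi)}{c}R,\qquad (K^{-1})_{21}=\big((K^{-1})_{12}\big)^*=\frac{R(z'-\alpha a)^*}{c},\\ \operatorname{tr}(K^{-1})_{11}=-\frac{i(\eta'r+\zeta t)}{c}=-\frac{i(\eta'+\xi)r}{c}.\end{gathered}\tag{3.8}$$
By (3.7), the diagonal entries of $\operatorname{tr}_2(B^*K^{-1}B)$ are $-i\lambda\zeta/\Delta$ and $-i\lambda\xi/\Delta$. Its off-diagonal entries are complex conjugates, and the lower one is
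$$\frac{t+u}{\alpha}-\frac{\bar\alpha t}{c}=\frac{u+\beta/\gamma}{\alpha}=1-\frac{\lambda\bar\alpha}{\Delta}.$$
These are the entries of $J-\lambda\Sigma^{-1}$, so (3.5) applies.

### 3.2 Conserved quantities

Let primes denote the quantities belonging to $wa$ at $(z',\eta')$. The second row of $(Z-BJwB^*)^{-1}$ is $\big(R'(z'-wa)^*,\,-i\eta'R'\big)$. Comparing its trace with (3.8) and using (3.3), we find
$$u'=\frac{|z'|^2r}{c}-(t+\bar u)-1+\frac{\eta'(\eta'+\xi)r}{c}=s-\bar u-1=u .$$
The number $\hat t=d/(\lambda-t)$ satisfies
$$\hat t+\kappa_\pm=\frac{(\lambda+\kappa_\mp)(t+\kappa_\pm)}{\lambda-t}.$$
Since $\eta'r'=(\eta'+\xi)r/c$, equations (3.6) and (3.7) give
$$\eta'^2r'=\frac{\beta}{\hat t},\qquad |z'|^2r'=\frac{e(t+\kappa_+)(t+\kappa_-)}{d(\lambda-t)}=\hat t+s-\frac{\beta}{\hat t}.$$
Adding these and using (3.2) shows that $t'=\hat t$, and then $\beta'=\beta$. We have proved that under (3.4)
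$$\boxed{\begin{gathered}u'=u,\qquad\beta'=\beta,\\ \frac{t'+\kappa_-}{t'+\kappa_+}=\frac{\lambda+\kappa_+}{\lambda+\kappa_-}\cdot\frac{t+\kappa_-}{t+\kappa_+},\qquad \frac{z't'}{t'+\kappa_+}=\frac{(\lambda+u)(\lambda+s)}{\lambda+\kappa_-}\cdot\frac{zt}{t+\kappa_+}.\end{gathered}}\tag{3.9}$$

## 4 Product of multiple Wishart matrices

We now take $a=w_1\cdots w_n$. In sections 4.1 and 4.2 we allow any rates $\lambda_i>0$, because section 4.3 will perturb them in both directions.

### 4.1 Iterating the recursion

Regard $(u,\beta)$ as independent variables and put $m=|u|^2+\beta$. From (3.1),
$$m+\kappa_\pm=|\kappa_\pm-u|^2,\qquad m+u=(\kappa_+-u)(u-\kappa_-).\tag{4.1}$$
Define polynomials $P_0,P_1$ in $(s,\beta)$ by
$$P(\kappa)\equiv P_0+P_1\kappa\pmod{\kappa^2-s\kappa-\beta}.\tag{4.2}$$
Thus $P_\pm:=P(\kappa_\pm)=P_0+P_1\kappa_\pm$, and $P_1$ is the divided difference $P[\kappa_+,\kappa_-]$. It is positive whenever $\kappa_-\ge-\lambda_*$. Consider the solid and the surface
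$$\mathcal V=\{\beta>0,\ \kappa_->-\lambda_*,\ mP_1<P_0\},\qquad \mathcal S=\{\beta>0,\ \kappa_->-\lambda_*,\ mP_1=P_0\}.$$

Take a point of $\mathcal V$ with $(m+u)P(u)\ne0$. The identity operator has data $(u,\beta,m)$ at $z=(m+\bar u)/m$, $\eta=\sqrt\beta/m$. Starting there, we multiply on the left by $w_n,\dots,w_1$.

Each step increases the ratio $(t+\kappa_-)/(t+\kappa_+)$, and the condition $t<\lambda$ says exactly that the new ratio in (3.9) is less than $1$. All the steps are therefore allowed, because
$$(m+\kappa_+)P_--(m+\kappa_-)P_+=(\kappa_+-\kappa_-)(P_0-mP_1)>0 .\tag{4.3}$$
At the end $t+\kappa_\pm=(m+\kappa_\pm)P_\mp/(P_0-mP_1)$. Recovering $\eta$ from (3.2), we conclude that $a$ has data $(u,\beta,t)$ at $(z,\eta)$, where
$$\frac1t=\frac{P_0-mP_1}{V},\qquad z=\frac{(m+\bar u)P(u)P(s)}{V},\qquad \eta=\frac{\sqrt\beta\,|z|\,(P_0-mP_1)}{|m+u|\sqrt{P_+P_-}},\tag{4.4}$$
and $V=mP_0+(ms-\beta)P_1$.

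The regulator $\eta$ vanishes on $\mathcal S$. There $P_\pm=P_1(m+\kappa_\pm)$, so $m+u\ne0$ and $V=P_1|m+u|^2$. Hence on $\mathcal S$
$$z=\frac{P(u)P(s)}{P_0+P_1u}=P(s)\left(1-\frac{P[\kappa_+,\kappa_-,u]}{P_1}\right).\tag{4.5}$$
The second form follows from Newton interpolation at $\kappa_\pm$ and (4.1).

### 4.2 The density

We use the coordinates $\sigma=s/2$, $y=\operatorname{Im}u$ and $h=(\kappa_+-\kappa_-)/2$, so that
$$u=\sigma-\tfrac12+iy,\qquad\kappa_\pm=\sigma\pm h,\qquad\beta=h^2-\sigma^2 .$$
Near a point of $\mathcal S$ with $P(u)\neq0$, define
$$\rho=\log\frac{|P(u)|P(s)}{\sqrt{P_+P_-}},\qquad\theta=\arg\frac{P(u)}{m+u},\qquad\chi=\frac12\log\frac{|\kappa_+-u|^2P_-}{|\kappa_--u|^2P_+}.\tag{4.6}$$
Locally $\mathcal V=\{\chi>0\}$ and $\mathcal S=\{\chi=0\}$, and $z=e^{\rho+i\theta}$ on $\mathcal S$. Put
$$\ell=\frac{P'}{P},\qquad\ell_\pm=\ell(\kappa_\pm),\qquad \ell_0=\frac{\ell_-+\ell_+}{2},\qquad\delta=\frac{\ell_--\ell_+}{2},\qquad T=\frac1{\kappa_+-\bar u}-\frac1{u-\kappa_-}.$$
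Differentiating (4.6) gives a symmetric Jacobian matrix,
$$H=\frac{\partial(\rho,-\theta,\chi)}{\partial(\sigma,y,h)}=\begin{pmatrix}\operatorname{Re}\ell(u)+2\ell(s)-\ell_0&-\operatorname{Im}\ell(u)&\delta\\ -\operatorname{Im}\ell(u)&-\operatorname{Re}(\ell(u)+T)&-\operatorname{Im}T\\ \delta&-\operatorname{Im}T&\operatorname{Re}T-\ell_0\end{pmatrix}.\tag{4.7}$$
Since $\ell$ decreases on $(-\lambda_*,\infty)$, we have $\delta>0$, so $\mathcal S$ is smooth. The first two diagonal cofactors of $H$ satisfy
$$-(C_{11}+C_{22})=\mathcal N:=|T-\ell(s)|^2+(\ell(s)-\ell_+)(\ell_--\ell(s)),\tag{4.8}$$
and $\mathcal N>0$ because $\kappa_-<s<\kappa_+$.

Suppose that $\det H\ne0$ at our point. By (4.3) and (4.4), $\eta$ is $\chi$ times a positive smooth function. Hence $(u,\beta)\mapsto(z,\eta)$ is a local diffeomorphism, and its inverse gives the data of $a$ for all nearby $z$ and all small $\eta>0$.

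Now let $\eta\downarrow0$ in (3.3). As $\eta^2r=\beta/t\to0$ locally uniformly, we obtain
$$z\partial_zU=1+u,$$
where $u$ is evaluated at the point of $\mathcal S$ above $z$. Near this $z$, the measure $\mu$ therefore has density
$$\frac{\partial_\rho\sigma-\partial_\theta y}{2\pi|z|^2}=\frac{(H^{-1})_{11}+(H^{-1})_{22}}{2\pi|z|^2}=-\frac{\mathcal N}{2\pi|z|^2\det H}.\tag{4.9}$$
Because $\mu$ is a positive measure, it follows that for all positive rates
$$\det H\le0\quad\text{at every point of $\mathcal S$ with }P(u)\ne0.\tag{4.10}$$

### 4.3 The Jacobian for $n\ge3$

From now on $n\ge3$ and $\lambda_*\ge1$. On $\mathcal S$ we have $s>-\lambda_*$, hence $\operatorname{Re}u>-\lambda_*$ and $P(u)\ne0$. We will show that (4.10) is strict.

We first need a formula for $|z|$. Put $\nu_i=\lambda_i+\sigma>h$ and define
$$\nu_i=h\coth L_i,\qquad L=\sum_iL_i,\qquad\hat\nu_i=h\coth(L-L_i).$$
Then $P_+/P_-=e^{2L}$, and the equation of $\mathcal S$ becomes
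$$y^2+h^2+\tfrac14=h\coth L=\frac{\nu_i\hat\nu_i+h^2}{\nu_i+\hat\nu_i}.$$
Substituting this in $|\lambda_i+u|^2=(\nu_i-\frac12)^2+y^2$ and using $P_+P_-=\prod_i(\nu_i^2-h^2)$, we obtain
$$|z|^2=P(s)^2\prod_{i=1}^n\Big(1-\frac1{\nu_i+\hat\nu_i}\Big),\tag{4.11}$$
with every factor positive. At fixed $\sigma$,
$$\partial_h\hat\nu_i=\frac{\sinh 2(L-L_i)-\sum_{j\ne i}\sinh2L_j}{2\sinh^2(L-L_i)}>0,$$
since the sum has at least two terms. So the right side of (4.11) has positive derivative in $h$.

Suppose that $\det H=0$ at a point of $\mathcal S$. For small $\varepsilon$ of either sign, replace every $\lambda_i$ by $\lambda_i-\varepsilon$ and $\sigma$ by $\sigma+\varepsilon$, keeping $y$ and $h$ fixed. This preserves $\lambda_i+u$, $\lambda_i+\kappa_\pm$ and $\kappa_\pm-u$, so it gives a point on the surface for the new rates. The only change in $H$ is in $\ell(s)$, which strictly decreases with $\varepsilon$. As $\det H$ is affine in $\ell(s)$ with slope $2C_{11}$, the inequality (4.10) forces $C_{11}=0$.

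A singular symmetric $3\times3$ matrix with $C_{11}=0$ has a nonzero kernel vector whose first component vanishes. In rank two this holds because the adjugate is a nonzero multiple of $kk^{\mathsf T}$, with $k$ spanning the kernel. In lower rank the kernel has dimension at least two.

We thus have a nonzero tangent vector to $\mathcal S$ with $d\sigma=dz=0$. By (4.11) it has $dh=0$, so $dy\ne0$. The equation of $\mathcal S$ then gives $y\,dy=0$, so $u$ is real. But now (4.5) gives
$$dz=-\frac{iP(s)}{P_1}P[\kappa_+,\kappa_-,u,u]\,dy\ne0,$$
because $P'''>0$ on $(-\lambda_*,\infty)$. This contradiction proves that $\det H<0$ throughout $\mathcal S$.

Section 4.2 therefore applies at every point of $\mathcal S$. It also shows that $(u,\beta)$ is recovered from $z$, as the limit of the data of $a$ at $(z,\eta)$ when $\eta\downarrow0$. So $z$ is injective on $\mathcal S$, and is a real analytic diffeomorphism onto an open set $\Omega\subset\mathbb C$.

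### 4.4 Normalization and support

We still have to show that $\Omega$ carries all of the mass.

The line $P_0+P_1\kappa$ is a secant of $P$, which is convex on $[-\lambda_*,\infty)$. Evaluating it at $-\lambda_*$ gives $P_0\le\lambda_*P_1$. Hence $m\le\lambda_*$ on $\overline{\mathcal V}$, which is therefore compact.

If $\kappa_-=-\lambda_*$ at a point of $\overline{\mathcal V}$, then $P_1|\kappa_--u|^2\le P_-=0$. This gives $u=-\lambda_*$ and $\kappa_+=1-\lambda_*$, which is possible only if $\lambda_*=1$ and $(u,\beta)=(-1,0)$. So the boundary of the semialgebraic solid $\mathcal V$ consists, up to curves, of $\mathcal S$ and the planar region $D\times\{0\}$, where
$$D=\Big\{u\in\mathbb C:\ s>-\lambda_*,\ \ |u|^2\,\frac{P(s)-P(0)}{s}<P(0)\Big\}.\tag{4.12}$$

The second form in (4.5) extends $z$ smoothly to a neighbourhood of $\overline{\mathcal S}$. On $\overline{\mathcal S}$ it can vanish only at $(-1,0)$. On $\partial D$ we have $P(s)=P_1|1+u|^2$ and $P_0+P_1u=P_1u(1+\bar u)$, so $z=f(u)$ there.

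Orient $\mathcal S$ by the coordinate $z$. As $\det H$ has constant sign, this agrees with the boundary orientation of $\mathcal V$ up to one overall sign. Stokes' theorem therefore gives
$$\int_{\mathcal S}d\omega=\epsilon\oint_{\partial D}\omega$$
for smooth one-forms $\omega$, with a fixed $\epsilon=\pm1$. We apply this to
$$\omega=\frac1{2\pi}\operatorname{Im}\frac{(1+u)\,dz}{z}=\frac{(1+\operatorname{Re}u)\,d\theta+y\,d\rho}{2\pi},$$
for which $d\omega=\mu$ by (4.9).

If $\lambda_*=1$ this form may be singular at $(-1,0)$. We then multiply it by a smooth function of $|z|$ that increases from $0$ to $1$ on $[\varepsilon,2\varepsilon]$. Since $z$ is injective, the extra term is at most $\sup_{|z|\le2\varepsilon}|1+u|$, which tends to zero.

The function
$$(1+u)\frac{f'(u)}{f(u)}=-\frac1u+\sum_i\frac{1+u}{\lambda_i+u}$$
has exactly one pole in $\overline D$, at $0\in D$, with residue $-1$. Hence $\mu(\Omega)=-\epsilon$. It follows that $\epsilon=-1$, that $\mu(\Omega)=1$, and that $\operatorname{supp}\mu=\overline\Omega$.

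Next apply the same formula to forms pulled back from the $z$-plane. It shows that $f(\partial D)\subset\overline\Omega$ has winding number $-1$ about almost every point of $\Omega$, and $0$ about every point outside $\overline\Omega$. As $f$ has one pole in $D$, it takes each value outside $\overline\Omega$ exactly once and omits almost every value in $\Omega$. Being an open map, it omits all of $\overline\Omega$. Thus $f$ maps $D$ conformally onto the complement of $\overline\Omega$ in the Riemann sphere.

### 4.5 Eigenvalues at large $N$

Write $D=\{s>-\lambda_*,\ y^2<Y(s)\}$ by solving (4.12) for $y^2$. The sign of $Y(s)$ is that of $-\psi(s)/s$, understood by continuity at $s=0$, where
$$\psi(s)=\log\frac{(s-1)^2P(s)}{(s+1)^2P(0)},\qquad\psi'(s)=\ell(s)+\frac4{s^2-1}.$$
On $(1,\infty)$, $\psi$ increases from $-\infty$ to $\infty$. Its unique zero $s_+$ there is the largest value of $s$ on $\partial D$.

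On $\partial D$, equation (4.11) holds with
$$\nu_i+\hat\nu_i=\lambda_i+\frac{s}{1-\prod_{j\ne i}\lambda_j/(\lambda_j+s)} .$$
The denominator is concave and increasing, and vanishes at $s=0$, so the quotient increases with $s$. Therefore $|z|$ increases with $s$ along $\partial D$, and is largest at $s_+$.

In appendix C we show that no eigenvalues stay away from $\overline\Omega$. Collecting these results, we have proved the following.

**Theorem.** *Fix $n\ge3$ and assume (2.1). Almost surely, the eigenvalue distribution of $W_{(n)}$ converges weakly to $\mu$, and its spectrum converges to $\operatorname{supp}\mu$ in Hausdorff distance. In the notation of (3.1), (4.2), (4.7) and (4.8),*
$$\boxed{\ |u|^2+\beta=\frac{P_0}{P_1},\qquad z=\frac{P(u)P(s)}{P_0+P_1u},\qquad \frac{d\mu}{d^2z}=\frac{\mathcal N}{2\pi|z|^2\,|\det H|}\ }\tag{4.13}$$
*The first equation, with $\beta>0$ and $\kappa_->-\lambda_*$, defines a surface. The second maps it diffeomorphically onto an open set of full $\mu$-measure. The third gives the density there, which is positive and real analytic.*

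*The complement of $\operatorname{supp}\mu$ in the sphere is the conformal image under $f$ of the region (4.12). The spectral radius converges almost surely to $f\big(\frac{s_+-1}2\big)$, where $s_+$ is the unique root greater than $1$ of*
$$(s-1)^2P(s)=(s+1)^2P(0).$$

The rates enter only through $P$, so the limit does not depend on the order of the factors.

### 4.6 Examples

#### 4.6.1 Three square factors

Here $P_1=s^2+3s+3+\beta$ and $P_0=1+\beta(s+3)$, and (4.5) becomes
$$z=(1+s)^3\Big(1-\frac{3+s+u}{P_1}\Big).$$
Setting $\beta=0$ gives the boundary of the spectrum,
$$z=\frac{(1+s)^4}{2(s^2+3s+3)}\left(1+2s\pm i\sqrt{\frac{1+s-s^2}{s^2+3s+3}}\right),\qquad-\varphi^{-1}\le s\le\varphi,$$
with $\varphi=(1+\sqrt5)/2$. It meets the real axis at $-\varphi^{-9}/8$ and $\varphi^9/8$. In particular, a positive fraction of the eigenvalues of $W_1W_2W_3$ have negative real part.

#### 4.6.2 Square factors with general $n\ge3$

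With $u_+=(s_+-1)/2$, the equation for $s_+$ reads $1/u_+=2^{n/2}(1+u_+)^{n/2-1}$. Hence $u_+<2^{-n/2}$, and the limiting spectral radius is
$$f(u_+)=2^{n/2}(1+u_+)^{3n/2}\sim2^{n/2}\qquad(n\to\infty).$$
The Fuss-Catalan edge is $\min_{u>0}f(u)=f(1/n)$, which grows only linearly. It is strictly smaller for every $n\ge3$, because $(2+2/n)^n>(n+1)^2$ shows that $u_+\ne1/n$.

| $n$ | limiting spectral radius | Fuss-Catalan edge |
|---|---|---|
| 3 | $\varphi^9/8\approx9.502$ | 9.481 |
| 4 | $(1+\sqrt2)^6/16\approx12.375$ | 12.207 |
| 10 | 48.41 | 28.53 |

We turn to the origin. On $(-1,1)$ the function $\psi=(n-2)\log(1+s)+2\log(1-s)$ is strictly concave, so $\psi(s)/s$ decreases from $+\infty$ to $-\infty$. Thus $D$ is connected and $-1\notin\overline D$. The support therefore has no hole, and $\Omega$ contains a punctured neighbourhood of $0$.

As $z\to0$ we have $(u,\beta)\to(-1,0)$, so $q=1+\kappa_-\to0$. The equation $\chi=0$ gives $|u-\kappa_-|\sim q^{n/2}=o(q)$. Hence
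$$1+u\sim q,\qquad1+s\sim2q,\qquad|z|\sim2^nq^{3n/2}.$$
The mass of a small disc about $0$ is the average of $1+u$ over its boundary, so
$$\mu(|z|\le\varepsilon)\sim2^{-2/3}\,\varepsilon^{2/(3n)}\qquad(\varepsilon\to0).$$
The corresponding exponent is $1/(n+1)$ for the Fuss-Catalan law [11] and $2/n$ for the product of Ginibre matrices [2].

#### 4.6.3 Rectangular factors

Let $\lambda_*>1$. Then $Y(\pm1)>0$, and since $\psi'>0$ for $|s|>1$, the function $Y$ has exactly one zero in each of $(-\lambda_*,-1)$ and $(1,\infty)$. On $(-1,1)$,
$$(1-s^2)\psi'(s)=-4+\sum_i\Big(\lambda_i-s-\frac{\lambda_i^2-1}{\lambda_i+s}\Big)$$
has negative second derivative. So $\psi(s)/s$ has at most two zeros there, counted with multiplicity.

It follows that $D$ has one or two components. In the second case $u=-1$ and $u=0$ lie in different components, and $f$ sends these points to $0$ and $\infty$. The support therefore has at most one hole, which contains the origin. The hole is present exactly when
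$$\max_{|s|<1}\ \frac1s\Big(\sum_i\log\big(1+s/\lambda_i\big)-4\operatorname{artanh}s\Big)\ge0 .$$
For example, it is present if $\sum_i1/\lambda_i\ge4$ and absent if $\sum_i1/(\lambda_i-1)<4$.

## 5 Discussion

We have found that from three factors onwards the variance matrix of [3] has a two-dimensional limiting spectrum, although its averaged holomorphic moments are exactly those of a positive matrix. The solution rests on the conservation laws (3.9). They hold for any nonzero initial operator subject to (3.4), so they may also be useful for products with a deterministic factor.

If we take $\lambda_i=n/\tau$ and let $n\to\infty$, then $P(\kappa)/P(0)\to e^{\tau\kappa}$. In the variable $1+1/u$, the curve $\partial D$ formally becomes the boundary curve of [8] at time $\tau$. This suggests that $\mu$, rescaled by $P(0)$, converges to one of the measures in [9], but we have not proved it. We have also not treated rank-deficient or real Wishart factors. Finally, the exponent $2/(3n)$ suggests a microscopic regime at the origin in the square case, and it would be interesting to find its correlation functions.

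## Appendices

### A The Schwinger-Dyson equation

Here we prove (3.5). It is a version of the standard fixed point characterization of operator-valued resolvents [15, Chapters 9 and 10], and an unregularized counterpart appears in [7].

Let $E$ be the entrywise trace-preserving conditional expectation onto the von Neumann algebra generated by $a$. Put
$$G=E(Z-BJwB^*)^{-1},\qquad Q=\operatorname{tr}_2(B^*GB),\qquad\Sigma_0=\lambda(J-Q)^{-1}.$$
Since $a\neq0$ we have $\operatorname{Im}Q<0$, so $\Sigma_0$ is well defined and $\operatorname{Im}\Sigma_0<0$.

For large $\eta'$, expand $G$ in powers of $w$. By freeness each term is a sum over non-crossing partitions of the occurrences of $w$. Each block has weight $\lambda$, and the trace is applied between consecutive elements of a block [12, Lecture 14]. Sorting by the size $k$ of the block containing the first $w$ gives
$$ZG=1+\lambda\sum_{k\ge1}BJ(QJ)^{k-1}B^*G=1+B\Sigma_0B^*G .$$
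By analyticity, $G=(Z-B\Sigma_0B^*)^{-1}$ for all $\eta'>0$. Thus $\Sigma_0$ satisfies both equations in (3.5).

It remains to show that any solution $\Sigma_1$ of the first equation with $\operatorname{Im}\Sigma_1<0$ equals $\Sigma_0$. Put
$$\Gamma_j=-\operatorname{Im}\Sigma_j,\qquad \mathcal G_j=B^*(Z-B\Sigma_jB^*)^{-1}B,$$
$$X_0=\lambda^{-1/2}\Gamma_0^{-1/2}\Sigma_0\mathcal G_0\Gamma_0^{1/2},\qquad X_1=\lambda^{-1/2}\Gamma_1^{1/2}\mathcal G_1\Sigma_1\Gamma_1^{-1/2}.$$
Take imaginary parts of the equations for $\Sigma_0$ and $\Sigma_1$, and drop the strictly positive terms proportional to $\eta'$. This gives $\operatorname{tr}_2(X_0X_0^*)<1$ and $\operatorname{tr}_2(X_1^*X_1)<1$. Subtracting the two equations shows that $F=\Gamma_0^{-1/2}(\Sigma_0-\Sigma_1)\Gamma_1^{-1/2}$ satisfies $F=\operatorname{tr}_2(X_0FX_1)$. By the Cauchy-Schwarz inequality,
$$\|F\|\le\|\operatorname{tr}_2(X_0X_0^*)\|^{1/2}\,\|F\|\,\|\operatorname{tr}_2(X_1^*X_1)\|^{1/2},$$
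so $F=0$.

### B Convergence of the eigenvalue distribution

In the square case, the conclusions of this appendix and the next are contained in [5]. We give direct proofs under (2.1).

For fixed $z$, the singular value distribution of $W_{(n)}-z$ converges almost surely to the law of $|a-z|$, and the norm stays bounded. By Girko's lemma [16, Lemma 4.3], it suffices to show that the logarithm is almost surely uniformly integrable for these distributions.

Write $\mathsf s_1\le\mathsf s_2\le\cdots$ for singular values. Let $W=AA^\dagger$ be one of our factors, with $A$ of size $N\times M$, and let $C$ be any deterministic matrix. We claim that with probability $1-O(N^{-2})$, uniformly in $C$,
$$\mathsf s_j(W-C)\ge\Big(\frac{j}{16N}\Big)^{14}\qquad\text{for all }j.\tag{B.1}$$

*The smallest singular value.* Decompose the first row of $A$ into its components in the span of the other rows and orthogonal to it. The squared length $g$ of the orthogonal component contributes only to $W_{11}$, and is independent of the first component and of the other rows. As $Ng$ is a Gamma variable of shape $M-N+1\ge1$, the density of $g$ is at most $N$.

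The Schur complement formula and unitary invariance now give
$$\mathbb P\big(|v^\dagger(W-C)^{-1}v|>x\big)\le2N/x$$
for every unit vector $v$. By complex polarization, each entry of the inverse is a combination of at most four such quadratic forms. Taking $x=N^5$ gives $\mathsf s_1\ge N^{-7}$ with probability $1-O(N^{-2})$. This proves (B.1) for $j\le\sqrt N$.

*The remaining singular values.* We follow Tao and Vu [17]. For a matrix of full row rank, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each row to the span of the others. So if all these distances are at least $x$ after deleting $k\le N/2$ of the $N$ rows, interlacing gives $\mathsf s_{2k}\ge x\sqrt{k/N}$ for the full matrix.

Let $\sqrt N/16\le k\le N/8$. The events below fail with probability $O(Ne^{-c_0k})$ for an absolute $c_0>0$. For $A$ itself we may take $x^2=k/(2N)$, so the $2k$-th smallest eigenvalue of $W$ is at least $k^2/(2N^2)$.

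Next delete $4k$ rows of $W-C$. To bound the distance for row $i$ from below, delete column $i$ as well, and condition on the rows of $A$ other than the $i$-th. The other rows of $W-C$ are then fixed, and their span has codimension at least $4k$. Row $i$ is a shifted Gaussian vector, whose covariance is a principal submatrix of $W$ divided by $N$.

By interlacing, the projection of this row orthogonal to the span has at least $2k$ independent components of variance at least $k^2/(2N^3)$. We may therefore take $x^2=k^3/(2N^3)$, which gives $\mathsf s_{8k}(W-C)\ge(k/N)^2$. Choosing $k=\lfloor j/8\rfloor$ completes the proof of (B.1).

Finally, write
$$W_{(n)}-z=\big(W_1-z(W_2\cdots W_n)^{-1}\big)W_2\cdots W_n .$$
Apply (B.1) to each factor, conditioning on $W_2,\dots,W_n$ for the first, and use $\mathsf s_{i+j-1}(XX')\ge\mathsf s_i(X)\mathsf s_j(X')$. By the Borel-Cantelli lemma, almost surely for large $N$,
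$$\mathsf s_j(W_{(n)}-z)\ge\Big(\frac{j}{16nN}\Big)^{14n}\qquad\text{for all }j.$$
This gives the required uniform integrability.

### C Absence of outliers

Let $z_0\in\mathbb C\setminus\overline\Omega$. By section 4.4, $z_0=f(u_0)$ with $u_0\in D\setminus\{0\}$ and $f'(u_0)\ne0$. We claim that $z_0-a$ is invertible. If $u_0=-1$, then $z_0=0$ and $\lambda_*>1$, so every $w_i$ is invertible and the claim holds.

Otherwise, replace $\sqrt\beta$ in (4.4) by a real variable $b$, with $\beta=b^2$. The map $(u,b)\mapsto(z,\eta)$ is real analytic near $(u_0,0)$, with $z$ even and $\eta$ odd in $b$. At $b=0$ we have $z=f(u)$ and $\partial_b\eta>0$. The map therefore has a local analytic inverse, and small $\eta>0$ corresponds to points of $\mathcal V$. Consequently
$$\operatorname{tr}\big(|z_0-a|^2+\eta^2\big)^{-1}=\frac{b^2}{\eta^2t}$$
extends to an even real analytic function of $\eta$ near $0$. By Stieltjes inversion, the spectral measure of $|z_0-a|^2$ vanishes near $0$. Since the trace is finite and faithful, $z_0-a$ is invertible.

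By strong convergence, the smallest singular value of $W_{(n)}-z$ converges almost surely to a positive limit for every $z\notin\overline\Omega$. It is $1$-Lipschitz in $z$, so the convergence is uniform on compact sets. As $\|W_{(n)}\|$ stays bounded, all eigenvalues eventually lie in any given neighbourhood of $\overline\Omega$. Conversely, by appendix B every point of $\overline\Omega$ is a limit of eigenvalues. This proves convergence in Hausdorff distance.
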